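# Pricing Bermudan options – Near-minimax estimation without a grid in known Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hamdi and Marcus estimate the conditional expectations in Bermudan option pricing by least squares on a grid, regularized by the pricing equation. They prove convergence, without a rate, under smoothness assumptions. Here the grid is removed and the best possible error is determined up to the factor \(e=2.718\ldots\)

Take any known Markov model, any dimension, any sample size and any \(\delta>0\). We construct a Tikhonov-type estimator and a sampling law whose worst-case mean square error, over payoffs with a given square integrable envelope, is at most \((1+\delta)e\) times that of any method using equally many payoff evaluations. Adaptive and nonlinear methods are included. On ordinary simulated paths, with a constant envelope and clipped responses, the estimator converges in \(L^2\) for every square integrable payoff.

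For bounded payoffs in the \(d\)-dimensional Black-Scholes model, fixed dates \(0<s<t\) and non-integer \(a>0\), the optimal mean square error from \(d^a\) evaluations is \((s/t)^{\lceil a\rceil}\), up to the factor \(e\), as \(d\to\infty\). The results count payoff evaluations. No general bound is claimed for the cost of constructing the estimator from the model.

**Keywords:** Optimal stopping, regularization, conditional expectations, minimax risk, Bermudan options, curse of dimensionality.

## 1 Introduction

Simulation methods for Bermudan contracts rest on estimates of the value of continuation, which is a conditional expectation. Longstaff and Schwartz [18] and Tsitsiklis and Van Roy [22] obtain it by regression on functions supplied by the user. Good functions for one contract can be poor for another.

Hamdi and Marcus [13] proposed to let the dynamics replace this choice. They fit a step function on a grid and penalize the discretized residual of the pricing equation. Their main result, Propositions 1 and 2 of [13], gives convergence in \(L^2\) when first the sample size tends to infinity and then the grid is refined. It assumes that the conditional expectation is twice differentiable and satisfies a Lipschitz condition. The result has no rate, and it does not show what is gained by knowing the dynamics. They leave open the removal of the grid and the behaviour in high dimension.

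More is known from other work. Partitioning estimates are consistent without smoothness [11]. For continuation values with \(p\) derivatives, regression on \(M\) paths attains the squared error \(M^{-2p/(2p+d)}\) up to logarithms [6]. For regression with differential penalties, universal consistency is studied in [2] and minimax rates on smoothness classes in [5].

Other methods use the transition law directly. Examples are the stochastic mesh [3, 1], which has squared error of order \(1/M\) when its weights are square integrable, and "regression later" [10]. Ha and Bauer [12] identify singular functions of the conditional expectation operator as optimal basis functions for approximation. These works do not determine the smallest error that any estimator can achieve in a given model at a given sample size.

This paper determines that error up to a universal constant, for a known model and in the worst case over payoffs. The results are as follows.

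* For payoffs with a given square integrable envelope, the minimax mean square error lies between \(r_M/e\) and \(r_M\), where \(r_M\) is given by the trace formula (5). A regularized estimator attains \((1+\delta)r_M\). With a suitable sampling law, the lower bound covers all adaptive methods (Propositions 1 and 2).
* With a constant envelope, ordinary paths and clipped responses, the same estimator converges for every square integrable payoff. There is a single limit and no smoothness assumption (Proposition 3).
* On ordinary paths, a linear estimator is minimax within the factor \(e\) over \(\mathbb E|Y|^p\le1\), for each \(2\le p<\infty\). For \(p=2\), the moment assumption of [13], uniform convergence is possible exactly when the conditional expectation operator is compact (Proposition 4).
* For bounded payoffs, fixed dates and fixed accuracy, polynomially many evaluations in \(d\) suffice in the Black-Scholes model, and in models with Lipschitz drift and unit volatility. In the first case a matching lower bound is given (Propositions 5 and 6).

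The closest results in method concern linear minimax estimation. Constant factors are known for boxes aligned with the loss [4] and for ellipsoids [21]. For general linear images of boxes in Gaussian noise, the bound of Juditsky and Nemirovski [16] loses a logarithmic factor. The quadratic relaxation and the Gaussian prior used below come from this line of work.

The step that avoids a logarithm here is to pass the Gaussian field through a sine and then use the van Trees inequality [9]. A bounded odd function of a Gaussian field plays a similar role in semidefinite rounding [20]. For a single integral, optimal Monte Carlo errors and sampling densities are treated in [19, 15]. For some other linear problems, adaptive sampling gains a power of \(M\) [14], so its small effect here is not automatic.

Section 2 fixes the model. Section 3 describes the estimation problem and the pricing algorithm. Section 4 constructs the estimator and proves the general results. Section 5 treats two examples, and Section 6 discusses the limitations.

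## 2 Preliminaries

### 2.1 Asset dynamics

Under the pricing measure, let \(S\) be a Markov process in \(\mathbb R^d\) with a fixed starting point and known transition kernels. The exercise dates are \(0<t_1<\dots<t_N\). Any stochastic discount factor is included in \(S\), so that the discounted payoff at \(t_k\) is \(\Phi_k(S_{t_k})\ge0\). Write
\[
P_kg(x)=\mathbb E[g(S_{t_{k+1}})\mid S_{t_k}=x].
\]

### 2.2 Stopping times

The continuation values \(f_k\) and the Snell envelope \(V_k\) satisfy
\[
f_N=0,\qquad V_k=\max(\Phi_k,f_k),\qquad f_k=P_kV_{k+1}.
\]
The price is \(V_0=\mathbb E V_1(S_{t_1})\). It is attained by stopping at the first date with \(\Phi_k\ge f_k\).

### 2.3 Differential operators

If \(S\) has generator \(\mathcal A\), then \(u(t,x)=\mathbb E[g(S_{t_{k+1}})\mid S_t=x]\) solves
\[
(\mathcal A+\partial_t)u=0, \tag{1}
\]
in the sense that \(u(t,S_t)\) is a martingale on \([t_k,t_{k+1}]\). The estimator below always lies in the range of \(P_k\). It therefore satisfies (1) exactly, and the regularization acts on the terminal condition. No derivatives are taken, and \(S\) need not be a diffusion.

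## 3 Pricing

Fix \(k\), and put \(X=S_{t_k}\), \(X'=S_{t_{k+1}}\) and \(P=P_k\). Let \(\mu\) and \(\nu\) be the laws of \(X\) and \(X'\). The norm of \(H=L^2(\mu)\) is \(\|\cdot\|\), and the Euclidean norm is \(|\cdot|\). The operator \(P:L^2(\nu)\to H\) is a contraction.

A *payoff* \(Y\) is specified by its conditional law given \(X'=x\), and is conditionally independent of \(X\) given \(X'\). Examples are \(V_{k+1}(X')\) and the cash flow from a Markov exercise rule started at \(t_{k+1}\). The target is
\[
f(X)=\mathbb E[Y\mid X].
\]
Propositions 1–4 use only the joint law of \((X,X')\). They also allow \(X'=X\), which is ordinary regression with a known design law.

An *envelope* is a function \(v>0\) in \(L^2(\nu)\). Let \(\mathcal Y(v)\) be the class of payoffs with \(\mathbb E[Y^2\mid X'=x]\le v(x)^2\) for all \(x\). Define \(Tg=P(vg)\). For \(Y\in\mathcal Y(v)\),
\[
f=Tg,\qquad g(x)=\frac{\mathbb E[Y\mid X'=x]}{v(x)}\in[-1,1].
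\]

An *evaluation* at \(x\) returns an independent draw of \(Y\) given \(X'=x\). A *procedure* makes \(M\) evaluations, at nodes \(x_1,\dots,x_M\), and returns an element \(\hat f\) of \(H\). It may use the model and a random seed \(\omega\) in any measurable way, and each node may depend on earlier responses. Its *risk* is \(\mathbb E\|\hat f-f\|^2\).

A procedure has *design* \(\pi\) if its nodes depend on the seed only and the average of their laws is \(\pi\). Regression on \(M\) simulated paths has design \(\nu\), with the paths up to \(t_{k+1}\) as the seed. Define
\[
R_M(\pi)=\inf_{\text{design }\pi}\ \sup_{Y\in\mathcal Y(v)}\mathbb E\|\hat f-f\|^2,
\qquad
R_M^*=\inf_{\text{all procedures}}\ \sup_{Y\in\mathcal Y(v)}\mathbb E\|\hat f-f\|^2 .
\]

To price a contract, suppose that there are envelopes with \(\Phi_k\le v_k\) and \(P_kv_{k+1}\le v_k\). Then \(V_k\le v_k\). Start from \(\hat f_N=0\). For \(k=N-1,\dots,1\), compute \(\hat f_k\) from a fresh sample, using the payoff
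\[
\hat V_{k+1}(X'),\qquad \hat V_{k+1}=\min\{v_{k+1},\max(\Phi_{k+1},\hat f_{k+1})\}. \tag{2}
\]
On a new path, exercise at the first index \(\hat\tau\) with \(\Phi_k\ge\hat f_k\).

### 3.1 Linear estimators

Every Hilbert-Schmidt operator \(K:L^2(\pi)\to H\) has the form \(Kg=\int \kappa g\,d\pi\), where the kernel \(\kappa\) is \(H\)-valued and \(\|K\|_{HS}^2=\int\|\kappa\|^2d\pi\). Take independent nodes with law \(\pi\) and responses \(Y_j\), and put \(U_j=Y_j/v(x_j)\). The estimator
\[
\hat f=\frac1M\sum_{j=1}^M U_j\,\kappa(x_j)
\]
has mean \(Kg\). Since \(\mathbb E[U_j^2\mid x_j]\le1\) for \(Y\in\mathcal Y(v)\),
\[
\mathbb E\|\hat f-f\|^2\le\|Tg-Kg\|^2+\frac{\|K\|_{HS}^2}{M}. \tag{3}
\]
The choice \(K=T\), when available, is a stochastic mesh estimator. Its variance can be exponentially large in \(d\). The next section balances the two terms in (3).

## 4 Nonparametric estimation

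### 4.1 Choosing \(\hat f\)

A *system* is a finite vector \(\psi=(\psi_1,\dots,\psi_n)\) of measurable functions with \(|\psi(x)|\le1\) for all \(x\). Its length \(n\) is arbitrary. Put
\[
\Gamma=\int\psi\psi^{\mathsf T}d\pi,\qquad \Lambda_{ab}=\langle T\psi_a,T\psi_b\rangle,\qquad G=(I+M\Gamma)^{-1}.
\]
With independent nodes of law \(\pi\), the estimator is
\[
\hat f=\sum_{a=1}^n\hat c_a\,T\psi_a,\qquad \hat c=G\sum_{j=1}^MU_j\psi(x_j). \tag{4}
\]
The vector \(\hat c\) minimizes
\[
Mc^{\mathsf T}\Gamma c-2\sum_jU_j\,c\cdot\psi(x_j)+|c|^2.
\]
Up to a constant, this is the Tikhonov criterion \(\sum_j(U_j-c\cdot\psi(x_j))^2+|c|^2\), with the empirical Gram matrix replaced by its expectation.

The system will be chosen by nearly maximizing \(F_M\), where
\[
F_M(\psi,\pi)=\operatorname{tr}\big[\Lambda(I+M\Gamma)^{-1}\big],\qquad r_M(\pi)=\sup_\psi F_M(\psi,\pi). \tag{5}
\]
These quantities are defined for all real \(M>0\). They are nonincreasing in \(M\) and bounded by \(\int v^2d\nu\). The argument \(\pi\) is omitted when it is fixed.

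Define \(\Psi:\mathbb R^n\to L^2(\pi)\) and \(\Theta:\mathbb R^n\to H\) by \(\Psi c=c\cdot\psi\) and \(\Theta c=T(c\cdot\psi)\). Then \(\Gamma=\Psi^*\Psi\) and \(\Lambda=\Theta^*\Theta\). The estimator (4) is the linear estimator belonging to
\[
K_\psi=M\Theta G\Psi^*.
\]
Finally, put
\[
J(\psi,K)=\sum_a\|T\psi_a-K\psi_a\|^2+\frac{\|K\|_{HS}^2}{M}.
\]
A function \(g\) with \(|g|\le1\) is a system of length one, and the right side of (3) is \(J(g,K)\).

**Lemma 1.** *We have \(J(\psi,K_\psi)=F_M(\psi)\). For every Hilbert-Schmidt operator \(D\),*
\[
J(\psi,K_\psi+D)\ge F_M(\psi)+\|D\|_{HS}^2/M .
\]

*Proof.* The first term of \(J\) is \(\|\Theta-K\Psi\|_{HS}^2\). Since \(\Theta-K_\psi\Psi=\Theta G\), we have \((\Theta-K_\psi\Psi)\Psi^*=K_\psi/M\). The terms linear in \(D\) therefore cancel, and
\[
J(\psi,K_\psi+D)=J(\psi,K_\psi)+\|D\Psi\|_{HS}^2+\|D\|_{HS}^2/M.
\]
Moreover, \(J(\psi,K_\psi)=\operatorname{tr}(\Lambda G^2)+M\operatorname{tr}(\Lambda G\Gamma G)=\operatorname{tr}(\Lambda G)\). □

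Two systems can be joined into the system \([\chi,\psi]_\eta=(\sqrt{1-\eta}\,\chi,\sqrt\eta\,\psi)\), for \(0\le\eta\le1\). By definition,
\[
J([\chi,\psi]_\eta,K)=(1-\eta)J(\chi,K)+\eta J(\psi,K). \tag{6}
\]
Minimizing over \(K\) gives
\[
F_M([\chi,\psi]_\eta)\ge(1-\eta)F_M(\chi)+\eta F_M(\psi). \tag{7}
\]

Fix functions \(\varphi_1,\varphi_2,\dots\), bounded by one, whose span is dense in \(L^2(\nu)\). Sines and cosines with rational frequencies will do. They are needed only in Proposition 3. For \(0<\delta\le1\), put
\[
\varphi=(2^{-i/2}\varphi_i)_{i\le M},\qquad \theta=\frac{\delta}{3\sqrt M},\qquad \eta=\frac{\delta}{21M},\qquad \chi^\circ=[\chi,\varphi]_\theta .
\]
Let \(r^\circ=\sup_\chi F_M(\chi^\circ)\). A system \(\psi=\chi^\circ\) is called *\(\delta\)-optimal* if \(F_M(\psi)\ge(1-\eta^2)r^\circ\). Such a system always exists and does not depend on the payoff. By (7), it satisfies
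\[
F_M(\psi)\ge(1-\eta^2)(1-\theta)\,r_M. \tag{8}
\]

**Proposition 1.** *For every model, envelope, design \(\pi\) and \(M\ge1\), the estimator (4) with a \(\delta\)-optimal system satisfies*
\[
\sup_{Y\in\mathcal Y(v)}\mathbb E\|\hat f-f\|^2\le\sup_{|g|\le1}J(g,K_\psi)\le(1+\delta)\,r_M(\pi).
\]

*Proof.* The first inequality is (3). For the second, fix \(g\) with \(|g|\le1\). Let \(K_\psi+D\) minimize \(J\) for the system \(([\chi,g]_\eta)^\circ\), and put
\[
z^2=\|D\|_{HS}^2/M,\qquad y^2=J(g^\circ,K_\psi+D),\qquad y,z\ge0.
\]
By (6) and Lemma 1,
\[
r^\circ\ge(1-\eta)J(\psi,K_\psi+D)+\eta y^2\ge(1-\eta)\big(F_M(\psi)+z^2\big)+\eta y^2.
\]
Since \(\psi\) is \(\delta\)-optimal, it follows that
\[
\eta y^2+(1-\eta)z^2\le\eta(1+\eta)r^\circ .
\]

The square root of \(J(g^\circ,K)\) is a Hilbert norm of an affine function of \(K\). Also \(\sum_a\|Dg^\circ_a\|^2\le\|D\|_{HS}^2\), because \(g^\circ\) is a system. The triangle and Cauchy-Schwarz inequalities give
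\[
\begin{aligned}
J(g^\circ,K_\psi)&\le\big(y+\sqrt{M+1}\,z\big)^2
\le\Big(\frac1\eta+\frac{M+1}{1-\eta}\Big)\eta(1+\eta)r^\circ\\
&\le(1+4M\eta)(1+\eta)r^\circ\le(1+7M\eta)\,r_M .
\end{aligned}
\]
By (6), the left side is at least \((1-\theta)J(g,K_\psi)\). The claim follows from \((1+\delta/3)/(1-\delta/3)\le1+\delta\). □

### 4.2 Optimality

A system is *simple* if it takes finitely many values. Rounding the coordinates towards zero shows that every system is a uniform limit of simple systems. The supremum in (5) may therefore be restricted to them.

**Lemma 2.** *Let \(\psi\) be a simple system, let \(\lambda>0\), and consider a procedure with \(M\) evaluations. Its worst-case risk over payoffs with \(|Y|=v(X')\) is at least*
\[
\lambda^2e^{-\lambda^2}\inf_\pi F_{\lambda^2M}(\psi,\pi),
\]
*where \(\pi\) ranges over all probability measures. If the procedure has design \(\pi\), the infimum may be replaced by the value at \(\pi\).*

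*If \(\nu\) has no atoms, both statements hold already over the payoffs \(Y=v(X')s(X')\), where \(s\) is a function with values \(\pm1\).*

*Proof.* Fix \(0<w_0<1\). For \(\xi\in\mathbb R^n\), put
\[
g_\xi(x)=w(x)\sin\big(\lambda\,\xi\cdot\psi(x)\big),\qquad w(x)=w_0\,e^{-\lambda^2(1-|\psi(x)|^2)/2}.
\]
Let \(\xi\) be standard normal. Given \(\xi\), let an evaluation at \(x\) return \(v(x)u\), where \(u=\pm1\) has mean \(g_\xi(x)\). The target is then \(Tg_\xi\). Since \(\mathbb E\cos(\lambda\xi\cdot\psi)=e^{-\lambda^2|\psi|^2/2}\),
\[
\mathbb E\,\nabla_\xi g_\xi=\gamma\psi,\qquad \gamma=w_0\lambda e^{-\lambda^2/2}. \tag{9}
\]
All \(g_\xi\) lie in one finite-dimensional space, so \(T\) commutes with differentiation and integration in \(\xi\).

Relative to the product of Lebesgue measure, the law of the seed and counting measure, the density of \((\xi,\omega,u_1,\dots,u_M)\) is proportional to
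\[
e^{-|\xi|^2/2}\prod_{j=1}^M\big(1+u_jg_\xi(x_j)\big). \tag{10}
\]
Here the nodes are functions of \((\omega,u)\) alone. The logarithmic gradient in \(\xi\) is
\[
Z=-\xi+\sum_{j=1}^M\frac{u_j\nabla_\xi g_\xi(x_j)}{1+u_jg_\xi(x_j)}.
\]
Given \(\xi\), \(\omega\) and the earlier responses, the \(j\)-th summand has mean zero. Its conditional covariance is
\[
\frac{\nabla_\xi g_\xi\,\nabla_\xi g_\xi^{\mathsf T}}{1-g_\xi^2}(x_j)\preceq\lambda^2\psi(x_j)\psi(x_j)^{\mathsf T},
\]
because \(w^2\cos^2\le1-w^2\sin^2\).

Let \(\bar\pi\) be the average law of the nodes. It equals \(\pi\) for a procedure with design \(\pi\). Let \(\bar\Gamma\) be the Gram matrix of \(\psi\) under \(\bar\pi\), and put \(\bar G=(I+\lambda^2M\bar\Gamma)^{-1}\). The terms of \(Z\) are uncorrelated, so
\[
\mathbb E ZZ^{\mathsf T}\preceq\bar G^{-1}.
\]

Write \(\mathcal E=\hat f-Tg_\xi\). We may assume that \(\mathbb E\|\mathcal E\|^2<\infty\). For fixed \((\omega,u)\), the output \(\hat f\) does not depend on \(\xi\). Integration by parts in \(\xi\), together with (9), gives \(\mathbb E[\mathcal EZ_a]=\gamma\,T\psi_a\). Hence
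\[
\mathbb E\langle\mathcal E,\Theta\bar GZ\rangle=\gamma\operatorname{tr}(\Lambda\bar G),
\qquad
\mathbb E\|\Theta\bar GZ\|^2\le\operatorname{tr}(\Lambda\bar G).
\]
By the Cauchy-Schwarz inequality,
\[
\mathbb E\|\hat f-Tg_\xi\|^2\ge\gamma^2F_{\lambda^2M}(\psi,\bar\pi). \tag{11}
\]
The worst-case risk is at least this average risk. Letting \(w_0\to1\) proves the first two statements.

Suppose now that \(\nu\) has no atoms. Split the level sets of \(\psi\) into finitely many cells \(A\) with \(\int_Av^2d\nu\le\varepsilon\). Given \(\xi\), let \(s\) be constant on each cell, with independent signs whose means are the values of \(g_\xi\). Run the procedure on the payoff \(vs\).

At a first visit to a cell, put \(u_j=s(x_j)\). At a repeated visit, let \(u_j\) be a fresh sign with mean \(g_\xi(x_j)\), which the procedure does not use. The nodes and the output are again functions of \((\omega,u)\), and the joint density is again (10). Thus (11) holds.

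Given \((\xi,\omega,u)\), the signs on unvisited cells still have mean \(g_\xi\). At most \(M\) cells are visited, so
\[
\big\|\mathbb E[Ts\mid\xi,\omega,u]-Tg_\xi\big\|\le2\sqrt{M\varepsilon}.
\]
By Jensen's inequality,
\[
\big(\mathbb E\|\hat f-Ts\|^2\big)^{1/2}\ge\big(\mathbb E\|\hat f-Tg_\xi\|^2\big)^{1/2}-2\sqrt{M\varepsilon}.
\]
Let \(\varepsilon\to0\) and \(w_0\to1\). □

The main result needs two classical theorems.

*Fan's minimax theorem* [7]. Let \(\mathcal K\) be a compact convex set in a Hausdorff topological vector space. Let \(\mathcal F\) be a family of real continuous convex functions on \(\mathcal K\), such that every convex combination of two members is bounded above by a member. Then \(\min_{\mathcal K}\sup_{\mathcal F}=\sup_{\mathcal F}\min_{\mathcal K}\).

*The Yosida-Hewitt decomposition* [23]. Every positive linear functional on \(L^\infty(\nu)\) has the form \(g\mapsto\int gh\,d\nu+\ell_0(g)\). Here \(0\le h\in L^1(\nu)\), the functional \(\ell_0\) is positive, and there are sets \(A_i\) with \(\nu(A_i)\to0\) and \(\ell_0(1_{A_i^c})=0\).

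**Proposition 2.** *For every model, envelope and \(M\ge1\), the following hold.*

*(a) For every design \(\pi\),*
\[
r_M(\pi)/e\le R_M(\pi)\le r_M(\pi).
\]

*(b) Some probability measure \(\pi^*\ll\nu\) minimizes \(r_M(\pi)\). With \(r_M^*=r_M(\pi^*)\),*
\[
r_M^*/e\le R_M^*\le r_M^*.
\]
*In particular, the estimator (4), with design \(\pi^*\) and a \(\delta\)-optimal system, has worst-case risk at most \((1+\delta)eR_M^*\) over \(\mathcal Y(v)\).*

*If \(\nu\) has no atoms, the lower bounds remain true when \(Y\) is required to be a function of \(X'\).*

*Proof.* The upper bounds follow from Proposition 1 as \(\delta\to0\). The lower bound in (a) is Lemma 2 with \(\lambda=1\).

For (b), let \(\mathcal K\) be the set of positive functionals \(\ell\) on \(L^\infty(\nu)\) with \(\ell(1)=1\). It is convex and weak-* compact. For simple \(\psi\), define \(F_M(\psi,\ell)\) by (5) with \(\Gamma=\ell(\psi\psi^{\mathsf T})\). This is continuous in \(\ell\), and it is convex because matrix inversion is convex on positive definite matrices.

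On any finite algebra of sets, \(\ell\) agrees with a probability measure. Hence (7) holds for \(\ell\). Fan's theorem gives \(\ell^*\in\mathcal K\) with
\[
\sup_{\psi\text{ simple}}F_M(\psi,\ell^*)=\sup_{\psi\text{ simple}}\ \min_{\ell\in\mathcal K}F_M(\psi,\ell)=:\bar r .
\]

Decompose \(\ell^*\) as above. For simple \(\psi\), consider the simple systems \(\psi1_{A_i^c}\). Their matrices \(\Lambda\) converge to that of \(\psi\), and their Gram matrices under \(\ell^*\) converge to \(\int\psi\psi^{\mathsf T}h\,d\nu\). Thus \(F_M(\psi,h\nu)\le\bar r\). Put
\[
\pi^*=\Big(h+1-\int h\,d\nu\Big)\nu .
\]
This is a probability measure, and adding mass cannot increase \(F_M\). Therefore \(r_M(\pi^*)\le\bar r\).

Conversely, change a simple system on a \(\nu\)-null set so that all its nonempty level sets have positive \(\nu\)-measure. This does not affect \(F_M(\psi,\ell)\). Every probability measure agrees on these level sets with an element of \(\mathcal K\), so
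\[
\inf_\pi F_M(\psi,\pi)\ge\min_{\ell\in\mathcal K}F_M(\psi,\ell).
\]
It follows that \(r_M(\pi)\ge\bar r\) for every \(\pi\). Hence \(\pi^*\) is a minimizer and \(r_M^*=\bar r\). The same inequality and Lemma 2 give \(R_M^*\ge\bar r/e\).

The last assertion follows from the last part of Lemma 2. □

### 4.3 Convergence on simulated paths

Throughout this subsection the design is \(\nu\). The first result gives the conclusion of [13] for the estimator (4), with one limit and no smoothness. Let
\[
\beta_M=\|K_\psi\|_{HS}^2/M,\qquad b_M=\max\{1,(\beta_M+1/M)^{-1/4}\}.
\]

**Proposition 3.** *Take \(v\equiv1\), fix \(\delta\), and use a \(\delta\)-optimal system for each \(M\). Apply (4) to the responses clipped to \([-b_M,b_M]\). Then, in every model and for every payoff with \(\mathbb EY^2<\infty\),*
\[
\mathbb E\|\hat f-f\|^2\to0\qquad\text{as }M\to\infty.
\]
*If \(|Y|\le1\), the clipping has no effect and the bound of Proposition 1 holds as well.*

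*Proof.* We have \(\beta_M=\operatorname{tr}(\Lambda\,M\Gamma G^2)\). Apply the inequality
\[
\frac1{1+x/2}-\frac1{1+x}\ge\frac{x}{2(1+x)^2},\qquad x\ge0,
\]
to the matrix \(M\Gamma\). It gives \(\beta_M\le2\big(r_{M/2}-F_M(\psi)\big)\). The function \(r_M\) is monotone and bounded, so it has a limit. By (8), \(F_M(\psi)\) has the same limit. Therefore \(\beta_M\to0\), \(b_M\to\infty\) and \(b_M^2\beta_M\to0\).

Let \(g=\mathbb E[Y\mid X'=\cdot\,]\in L^2(\nu)\). Then \(K_\psi g=P\Psi c_g\), where \(c_g=MG\Psi^*g\) minimizes
\[
\|g-\Psi c\|_{L^2(\nu)}^2+|c|^2/M.
\]
A fixed finite linear combination \(h\) of the \(\varphi_i\) equals \(\Psi c\) for large \(M\), with \(|c|^2=O(1/\theta)=O(\sqrt M)\). Hence
\[
\limsup_M\|Pg-K_\psi g\|\le\|g-h\|_{L^2(\nu)}.
\]
By density, the left side is zero.

Let \(g_M\) be the conditional mean of the clipped response. Then \(g_M\to g\) in \(L^2(\nu)\). The operator \(K_\psi=P(M\Psi G\Psi^*)\) is a contraction. Consequently,
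\[
\mathbb E\|\hat f-f\|^2\le b_M^2\beta_M+\big(\|Pg-K_\psi g\|+\|g-g_M\|_{L^2(\nu)}\big)^2\to0.\qquad\square
\]

The factor \(e\) persists when only a moment of the payoff is known.

**Proposition 4.** *Let \(2\le p<\infty\). Let \(s_M\) be the supremum of \(r_M(\nu)\) over bounded envelopes with \(\int v^pd\nu\le1\). Over the class \(\mathbb E|Y|^p\le1\):*

*(a) every procedure with design \(\nu\) has worst-case risk at least \(s_M/e\);*

*(b) some estimator \(M^{-1}\sum_jY_j\kappa(x_j)\) has worst-case risk at most \(s_M\).*

*For \(p=2\), we have \(s_M\to0\) if and only if \(P:L^2(\nu)\to H\) is compact.*

*Proof.* Part (a) follows from Lemma 2, whose payoffs satisfy \(\mathbb E|Y|^p=\int v^pd\nu\).

For (b), let \(\kappa\in L^2(\nu;H)\) have integral operator \(K\). For each admissible envelope \(v\) and each system \(\psi\), put
\[
L_{v,\psi}(\kappa)=\sum_a\|(P-K)(v\psi_a)\|^2+\frac1M\int v^2\|\kappa\|^2d\nu .
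\]
This function is continuous and convex. The kernels \(v\kappa\) are dense in \(L^2(\nu;H)\), so Lemma 1 gives \(\inf_\kappa L_{v,\psi}\le s_M\).

A convex combination \(\sum_i\lambda_iL_{v_i,\psi^i}\) is again of this form. Take \(v^2=\sum_i\lambda_iv_i^2\), and let \(v\psi\) be the concatenation of the vectors \(\sqrt{\lambda_i}\,v_i\psi^i\). This envelope is admissible because \(p\ge2\).

It follows that any finitely many of the sets \(\{L_{v,\psi}\le s_M+\varepsilon\}\), with \(\varepsilon>0\), have a common point. Otherwise, finite-dimensional separation would give a convex combination that is everywhere at least \(s_M+\varepsilon\) for some \(\varepsilon>0\). These sets are closed and convex, and those with \(v\equiv1\) are bounded. By weak compactness, one \(\kappa\) satisfies \(L_{v,\psi}(\kappa)\le s_M\) for all \((v,\psi)\).

Given \(Y\) with \(\mathbb E|Y|^p\le1\), let \(g\) and \(w^2\) be its conditional mean and second moment given \(X'\). Use the admissible pairs
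\[
v_i^2=(1-1/i)\min(w^2,i)+1/i,\qquad v_i\psi^i=\sqrt{1-1/i}\;g\,1_{\{w^2\le i\}}.
\]
Fatou's lemma gives
\[
\|(P-K)g\|^2+\frac1M\int w^2\|\kappa\|^2d\nu\le s_M.
\]
The left side bounds the risk, which proves (b).

Let \(p=2\). Taking \(Y=g(X')\) shows that \(\|P-K\|_{op}^2\le s_M\). Since \(K\) is compact, \(s_M\to0\) forces \(P\) to be compact. Conversely, a compact \(P\) is a norm limit of operators \(K\) with bounded kernels. For each of them, (a) gives
\[
s_M\le e\big(\|P-K\|_{op}^2+\sup_x\|\kappa(x)\|^2/M\big).
\]
Hence \(s_M\to0\). □

**Corollary 1.** *Let \(v\equiv1\).*

*(a) If \(P\) is compact with singular values \(\sigma_1\ge\sigma_2\ge\cdots\), then \(r_M(\nu)\le M^{-1}\sum_{i\le M}\sigma_i^2\).*

*(b) Both \(Mr_M(\nu)\) and \(MR_M(\nu)\) converge to \(\|P\|_{HS}^2\in[1,\infty]\). Thus the worst-case rate \(1/M\) is attainable with design \(\nu\) exactly when \(P\) is Hilbert-Schmidt.*

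*Proof.* We have \(F_M(\psi)=\operatorname{tr}(P^*P\,\Psi G\Psi^*)\). The positive operator \(\Psi G\Psi^*\) has norm at most \(1/M\) and trace at most one. For compact \(P\), it follows that \(F_M(\psi)=\sum_i\sigma_i^2q_i\), where \(0\le q_i\le1/M\) and \(\sum_iq_i\le1\). This proves (a), and also \(MR_M\le Mr_M\le\|P\|_{HS}^2\).

Now apply Lemma 2 to the indicators of a finite partition:
\[
\liminf_M MR_M(\nu)\ge e^{-\lambda^2}\sum_{A:\,\nu(A)>0}\frac{\|P1_A\|^2}{\nu(A)}.
\]
Along refining partitions that generate the Borel sets, the sum increases to \(\|P\|_{HS}^2\). Letting \(\lambda\to0\) proves (b). □

### 4.4 Several exercise dates

Let \(r_{M,k}^*\) be the value of \(r_M^*\) for the transition \(P_k\) and the envelope \(v_{k+1}\). Let \(\varepsilon_k\) be the root mean square error of \(\hat f_k\) under the law of \(S_{t_k}\).

**Corollary 2.** *Assume that \(0\le\Phi_k\le v_k\) and \(P_kv_{k+1}\le v_k\). Run (2) with the estimator of Proposition 2(b), using \(M\) fresh nodes at each date. Then*
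\[
\varepsilon_k\le\sum_{l=k}^{N-1}\sqrt{(1+\delta)r_{M,l}^*},
\qquad
0\le V_0-\mathbb E\,\Phi_{\hat\tau}(S_{t_{\hat\tau}})\le\sum_{k=1}^{N-1}\varepsilon_k .
\]
*If \(S_{t_{k+1}}\) has no atoms, every method that evaluates \(\Phi_{k+1}\) at most \(M\) times has worst-case error \(\varepsilon_k\ge\sqrt{r_{M,k}^*/(4e)}\) over these contracts.*

*Proof.* Given the samples from later dates, Proposition 1 applies to the payoff (2). Moreover, \(|\hat V_{k+1}-V_{k+1}|\le|\hat f_{k+1}-f_{k+1}|\), and \(P_k\) is a contraction. Hence
\[
\varepsilon_k\le\varepsilon_{k+1}+\sqrt{(1+\delta)r_{M,k}^*}.
\]

Fix the samples. Let \(D_k\) be \(V_k\) minus the value of the estimated rule started at date \(k\), so that \(D_N=0\). Where the rule stops, \(D_k=(f_k-\Phi_k)^+\). Where it continues, \(D_k=(\Phi_k-f_k)^++P_kD_{k+1}\). In both cases,
\[
D_k\le|\hat f_k-f_k|+P_kD_{k+1}.
\]
Taking expectations and summing gives the bound on the price.

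For the lower bound, take \(\Phi_{k+1}=v_{k+1}(1+s)/2\) with \(s=\pm1\), and let all other payoffs vanish. Then \(f_k=(T1+Ts)/2\). The proof of Proposition 2(b) uses exactly the targets \(Ts\), so it applies. □

## 5 Examples

In both examples \(v\equiv1\), and the dates \(t_k<t_{k+1}\) are fixed.

### 5.1 The Black-Scholes model

Consider \(d\) assets with constant coefficients and nonsingular covariance. The state is a bijective function of a standard Brownian motion \(W\). We may therefore take \(X=W_{t_k}/\sqrt{t_k}\) and \(X'=W_{t_{k+1}}/\sqrt{t_{k+1}}\). Put \(\rho=\sqrt{t_k/t_{k+1}}\). The orthonormal Hermite polynomials satisfy \(Ph_\alpha=\rho^{|\alpha|}h_\alpha\), where \(|\alpha|\) is the total degree.

**Proposition 5.** *For all \(d\), \(M\) and integers \(m\ge0\),*
\[
r_M(\nu)\le\rho^{2m+2}+\frac{\min\{(d+1)^m,\ (1-\rho^2)^{-d}\}}{M}. \tag{12}
\]
*If \(a>0\) is not an integer and \(M=\lfloor d^a\rfloor\), then*
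\[
\lim_{d\to\infty}r_M(\nu)=\lim_{d\to\infty}r_M^*=\rho^{2\lceil a\rceil}.
\]

*Proof.* There are at most \((d+1)^m\) Hermite polynomials of degree at most \(m\), and \(\sum_\alpha\rho^{2|\alpha|}=(1-\rho^2)^{-d}\). Corollary 1(a) gives (12). With \(q=\lceil a\rceil\) and \(m=q-1\), it follows that \(\limsup r_M(\nu)\le\rho^{2q}\).

For the lower bound, put \(n=\binom dq\). Let \(\phi\) be the vector with coordinates
\[
\phi_B(x)=n^{-1/2}\prod_{i\in B}x_i,\qquad B\subset\{1,\dots,d\},\quad |B|=q.
\]
Let \(\psi=\phi/|\phi|\), with value zero where \(\phi=0\).

We have \(\mathbb E|\phi|^2=1\). At most a fraction \(q^2/d\) of the pairs \((B,B')\) intersect, so \(\operatorname{Var}|\phi|^2\le3^qq^2/d\). Therefore
\[
\mathbb E|\psi-\phi|^2=\mathbb E(|\phi|-1)^2\le\operatorname{Var}|\phi|^2\to0.
\]
Since \(\sum_B\|P\phi_B\|^2=\rho^{2q}\), the system \(\psi\) satisfies \(\operatorname{tr}\Lambda\to\rho^{2q}\).

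The operator \(P\) commutes with permutations and sign changes of the coordinates. Hence the functions \(P\psi_B\) are orthogonal and have equal norms, so \(\Lambda\) is a multiple of the identity. For every design, \(G\succeq I-M\Gamma\) and \(\operatorname{tr}\Gamma\le1\). Thus
\[
r_M(\nu)\ge r_M^*\ge(1-M/n)\operatorname{tr}\Lambda\to\rho^{2q}.\qquad\square
\]

At fixed accuracy, polynomially many evaluations in \(d\) therefore suffice. By Proposition 2, the degree must grow logarithmically with the inverse accuracy, whatever the procedure. No bound that is polynomial in both \(d\) and the inverse accuracy is possible. A similar staircase in \(a\) is known for kernel methods [8].

By (3), the bound (12) is also attained by an explicit estimator of regression-later type:
\[
\hat f(x)=\frac1M\sum_{j=1}^MY_j\sum_{|\alpha|\le m}\rho^{|\alpha|}h_\alpha(x)h_\alpha(x_j). \tag{13}
\]
The inner sum is obtained by multiplying \(d\) univariate polynomials and discarding degrees above \(m\). One value of (13) thus costs \(O(Md(m+1)^2)\) operations.

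A grid fixed in advance needs exponentially many cells. To see this, let \(\zeta_i=\mathbb E[\operatorname{sign}X_i'\mid X]\). These variables are independent, centred and bounded by one, with a common variance \(c_\rho>0\). Hoeffding's lemma gives \(\mathbb Ee^{z\cdot\zeta}\le e^{|z|^2/2}\) for \(z\in\mathbb R^d\).

For a cell \(A\) of positive mass, take \(z=\mathbb E[\zeta\mid X\in A]\). Jensen's inequality then gives \(|z|^2\le2\log(1/\mu(A))\). The \(\mu\)-weighted average of this bound over \(n\) cells is at most \(2\log n\). So for one of these \(d\) digital payoffs, every function that is constant on the cells has squared error at least
\[
c_\rho-\frac{2\log n}{d}.
\]
This applies to the estimator of [13] on such a grid, for every penalty and every sample size.

### 5.2 Nonlinear drift

Let \(dS_t=b(t,S_t)\,dt+dW_t\), where \(b(\cdot,0)\) is bounded and \(b\) is \(L\)-Lipschitz in space for the Euclidean norm. The proof below uses low-degree Hermite approximation, a standard tool in learning theory [17].

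**Proposition 6.** *There is a constant \(C\), depending only on \(L\), \(t_k\) and \(t_{k+1}\), such that for all \(d\), \(M\) and integers \(m\ge1\),*
\[
r_M(\nu)\le\frac Cm+\frac{e\,(d^2m+1)^m}{M}.
\]

*Proof.* Put \(t=t_k\) and \(\Delta=t_{k+1}-t_k\). Take a solution started from \(x\) at time \(t\), and add to it the linear function of time that decreases from \(y-x\) to zero on \([t,t+\Delta]\). The result starts from \(y\), has the same endpoint, and solves the equation with an extra drift of norm at most \((L+1/\Delta)|x-y|\). Girsanov's theorem and Pinsker's inequality show that \(f=Pg\) is Lipschitz, with constant \((L+1/\Delta)\sqrt\Delta\), whenever \(|g|\le1\).

Write \(X=\Xi(W)\), where \(\Xi\) is the solution map on \([0,t]\). Gronwall's inequality gives
\[
|\Xi(w)-\Xi(\tilde w)|\le|w_t-\tilde w_t|+Le^{Lt}\int_0^t|w_s-\tilde w_s|\,ds.
\]
Let \(\tilde W\) be the linear interpolation of \(W\) on \(dm\) equal steps. Then \(\mathbb E|W_s-\tilde W_s|^2\le t/m\). Moreover, \(\tilde W\) is a \(\sqrt t\)-Lipschitz function, into the supremum norm, of \(d^2m\) independent standard normal variables.

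Consequently, \(f(\Xi(\tilde W))\) is a \(C\)-Lipschitz function of these variables, and its squared \(L^2\) distance from \(f(X)\) is at most \(C/m\). Its Hermite coefficients satisfy \(\sum_\alpha|\alpha|c_\alpha^2\le C^2\). After enlarging \(C\), it follows that \(f(X)\) is within squared distance \(C/m\) of the polynomials of degree at most \(m\).

Conditioning on \(X\) maps these polynomials onto a subspace of \(H\) of dimension at most \((d^2m+1)^m\). It does not increase their distance from \(f(X)\). Let \(K\) be \(P\) followed by the orthogonal projection onto this subspace. Then \(\|K\|_{HS}^2\le(d^2m+1)^m\). The claim follows from (3) and \(r_M(\nu)\le eR_M(\nu)\). □

## 6 Conclusions

For a known Markov model and a given envelope, the trace formula (5) determines the minimax error of estimating a continuation value up to the factor \(e\). Nearly maximizing the same trace selects the regression functions, independently of the contract. With a suitable sampling law, adaptive sampling and nonlinear estimation can improve the worst-case error only by a constant factor.

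The factor \(e\) in Proposition 2 cannot be replaced by a number below 2. Indeed, if \(X\) is constant, \(v\equiv1\) and \(M=1\), then \(r_1\ge1/2\), while the estimator \(Y_1/2\) has risk at most \(1/4\). The best constant is not determined here.

Three limitations remain. First, the lower bounds concern the whole continuation function in the worst case. A single price, or a payoff with special structure, may be easier. Second, for several exercise dates, the upper and lower bounds on the largest root mean square error differ by a factor of order \(N\). Third, finding a \(\delta\)-optimal system, the design \(\pi^*\) and the functions \(T\psi_a\) is a separate computation, done once for each model, envelope and sample size. The explicit estimator (13) avoids this step in the Black-Scholes model, but no general bound on its cost is proved.
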